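\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Strong and Weak Convergence of the Self-Adaptive Projection Method for Variational Inequalities with Continuous Quasimonotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Tseng's extragradient method with the self-adaptive stepsize of Liu and Yang for quasimonotone variational inequalities in real Hilbert spaces. Wang, Liu and Yang proved its strong convergence under uniform continuity, weak lower semicontinuity of the norm of the operator, a restriction on the zeros of the operator, and a power-type lower bound that forces the dual solution to be unique. For the same algorithm, we prove strong convergence for continuous operators of linear growth. No weak lower semicontinuity is needed, and the last two hypotheses are replaced by weaker, qualitative ones. We also obtain weak convergence of the whole sequence for uniformly continuous monotone operators and for gradients of quasiconvex functions. Counterexamples show that neither qualitative hypothesis can be deleted. In particular, the method can fail to converge weakly for a uniformly continuous pseudomonotone operator that is sequentially weakly continuous on the feasible set.
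\end{abstract}

\section{Introduction}\label{sec1}
Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$. The variational inequality $VI(C,F)$ asks for $x\in C$ with
\[
\langle F(x),y-x\rangle\ge0,\quad\forall y\in C,
\]
and its dual asks for $x\in C$ with
\[
\langle F(y),y-x\rangle\ge0,\quad\forall y\in C.
\]
We write $S$ and $S_D$ for the two solution sets. The set $S_D$ is closed and convex. For continuous $F$ it is contained in $S$. The two sets then agree if $F$ is pseudomonotone, but they may differ if $F$ is only quasimonotone \cite{ye}.

Many projection methods for $VI(C,F)$ descend from the extragradient method of Korpelevich \cite{kor}. The variant of Tseng \cite{tseng} projects only once per iteration:
\begin{equation}\label{tseng}
\begin{cases}
w_n=P_C(z_n-\lambda_nF(z_n)),\\
z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n)).
\end{cases}
\end{equation}
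When no Lipschitz constant is available, $\lambda_n$ can be found by a linesearch, as Thong and Vuong \cite{thong} did for pseudomonotone operators. Liu and Yang \cite{liu} avoided the linesearch by setting
\begin{equation}\label{step}
\lambda_{n+1}=
\begin{cases}
\min\Big\{\dfrac{\mu\|z_n-w_n\|}{\|F(z_n)-F(w_n)\|},\ \lambda_n+\xi_n\Big\},&F(z_n)\ne F(w_n),\\
\lambda_n+\xi_n,&\text{otherwise},
\end{cases}
\end{equation}
with $\mu\in(0,1)$ and summable $\xi_n\ge0$. They proved weak convergence for quasimonotone, Lipschitz and sequentially weakly continuous operators with finitely many zeros in $C\setminus S_D$. In \cite{recon}, still for Lipschitz operators, finiteness was relaxed to a separation property, and strong convergence was derived from a power-type lower bound.

The closest work is that of Wang, Liu and Yang \cite{wly}, who studied \eqref{tseng}--\eqref{step} without Lipschitz continuity, so that $\lambda_n$ may tend to zero. They use the following hypotheses.
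\begin{description}
\item[(A1)] $S_D\ne\emptyset$.
\item[(A2)] $F$ is quasimonotone on $H$.
\item[(A3)] $F$ is uniformly continuous on $H$.
\item[(A4)] $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous.
\item[(A5)] If $u\in S_D$, $y_k\in C\setminus\{u\}$ and $y_k\rightharpoonup u$, then for some $\epsilon\ge0$,
\[
\liminf_{k\to\infty}\frac{\langle F(y_k),y_k-u\rangle}{\|y_k-u\|^{2+\epsilon}}>0.
\]
\item[(N)] $F$ has no zero in $S\setminus S_D$.
\end{description}
Their Theorem 4.1 gives convergence in finite dimensions under (A1)--(A4) and (N). Their Theorem 4.2 gives strong convergence in Hilbert spaces when (A5) is added. As we shall see, (N) forces $S=S_D$, and (A5) forces $S_D$ to be a single point. Even a rotation of the plane by a right angle violates (A5).

More recent linesearch-free methods treat locally Lipschitz monotone operators \cite{ou} and generalized-smooth quasi-sharp operators in $\mathbb R^m$ \cite{chu}. In both cases the stepsizes stay away from zero. Other approaches obtain convergence by changing the iteration, for example by accumulating cutting half-spaces \cite{ye} or by adding a term that forces strong convergence \cite{duv}.

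Our aim is to strengthen the theorems of \cite{wly} without changing the algorithm. The results are as follows.
\begin{itemize}
\item Theorem \ref{thm2} contains both theorems of \cite{wly}. It needs neither uniform continuity nor (A4), and it allows $S\ne S_D$, several dual solutions, and rotations. In particular, (A4) and (N) can simply be deleted from \cite[Theorem 4.2]{wly} (Corollary \ref{cor}).
\item Theorem \ref{thm3} gives weak convergence of the whole sequence, without (A4), (A5) or (N), for monotone operators that are uniformly continuous on bounded sets and for gradients of quasiconvex functions. When $\lambda_n\to0$ and (A5) fails, the infinite dimensional analysis of \cite{wly} identifies only one weak cluster point.
\item Examples \ref{ex2} and \ref{ex3} show that the conditions replacing (N) and (A5) cannot be omitted, whatever the parameters of the algorithm.
\end{itemize}
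The main new tool is Lemma \ref{key}. It follows the iterates backward from a weak cluster point nearest to $S_D$, and it needs no lower bound on the stepsizes and no modulus of continuity.

Section \ref{sec2} collects definitions and known facts. Section \ref{sec3} states the algorithm and our assumptions. The convergence theorems are proved in Section \ref{sec4}, the examples are given in Section \ref{sec5}, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
We use $\rightharpoonup$ for weak and $\to$ for strong convergence. We write $[p,u]$ for a closed segment, $t_+=\max\{t,0\}$, and $d(x)=\operatorname{dist}(x,S_D)$. The normal cone of $C$ is $N_C$. The metric projection $P_C$ is nonexpansive and satisfies $z-P_C(z)\in N_C(P_C(z))$.

\begin{definition}
Let $D\subseteq H$. On $D$, the operator $F$ is called
\\(i) monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in D$;
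\\(ii) pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in D$;
\\(iii) quasimonotone if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in D$;
\\(iv) of class $(S)_+$ \cite{browder} if $y_k\in D$, $y_k\rightharpoonup u$ and $\limsup_k\langle F(y_k),y_k-u\rangle\le0$ imply $y_k\to u$.
\end{definition}
The product of a monotone operator and a nonnegative function is quasimonotone. It is pseudomonotone if the function is positive.

\begin{definition}
Suppose $S_D\ne\emptyset$. A point $u\in C$ is \emph{flat} if
\[
\langle F(y),u-p\rangle=0,\quad\forall p\in S_D,\ \forall y\in[p,u].
\]
The set of flat points is denoted by $Z$.
\end{definition}

The next three lemmas are standard; see \cite{bau}.

\begin{lemma}\label{seq}
Let nonnegative sequences satisfy $u_{n+1}\le(1+\beta_n)u_n-s_n+\gamma_n$, where $\sum\beta_n<\infty$ and $\sum\gamma_n<\infty$. Then $\{u_n\}$ converges and $\sum s_n<\infty$.
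\end{lemma}

\begin{lemma}\label{cluster}
Let $\{x_n\}\subset H$ be bounded, and let $W$ be the set of its weak sequential cluster points.
\\\emph{(i)} $W$ is nonempty and weakly compact.
\\\emph{(ii) (Opial)} If $\lim_n\|x_n-u\|$ exists for all $u\in W$, then $\{x_n\}$ converges weakly.
\\\emph{(iii) (Ostrowski)} If $\{x_n\}$ is relatively compact and $x_{n+1}-x_n\to0$, then $W$ is connected in the norm topology.
\end{lemma}
For (i), note that the closed span of $\{x_n\}$ is separable, so its weak topology is metrizable on bounded sets.

\begin{lemma}\label{max}
Let $M:H\to H$ be monotone and continuous. Then $A=M+N_C$ is maximally monotone, and $(I+hA)^{-1}$ is single-valued and defined on $H$ for every $h>0$. The map $G=I-(I+A)^{-1}$ is nonexpansive, and $\|G(y)\|\le\|b\|$ whenever $b\in A(y)$. If $x_k\rightharpoonup x$ and $G(x_k)\to0$, then $0\in A(x)$.
\end{lemma}

\section{Method and Assumptions}\label{sec3}
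We work with the following conditions.
\begin{description}
\item[(B1)] $S_D\ne\emptyset$.
\item[(B2)] $F$ is quasimonotone on $C$.
\item[(B3)] $F$ is continuous, and $\|F(x)\|\le\kappa(1+\|x\|)$ on $H$ for some $\kappa>0$.
\item[(B4)] Every flat solution is a dual solution: $S\cap Z\subseteq S_D$.
\end{description}
A fifth condition, which is automatic in finite dimensions, is stated before Theorem \ref{thm2}. The algorithm is the one of \cite{liu,wly}.

\medskip
\noindent\textbf{Algorithm 3.1}
\begin{description}
\item[\emph{Step 0:}] Fix $z_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and $\xi_n\ge0$ with $\Xi:=\sum_n\xi_n<\infty$. Put $n=1$.
\item[\emph{Step 1:}] Put $w_n=P_C(z_n-\lambda_nF(z_n))$.
\item[\emph{Step 2:}] Put $z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n))$.
\item[\emph{Step 3:}] Define $\lambda_{n+1}$ by \eqref{step}, increase $n$ by one, and go to Step 1.
\end{description}
If $z_n=w_n$, then $z_n\in S$ and the iterates are constant from then on. We therefore omit the stopping test.

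\begin{remark}\label{rem1}
(A3) implies (B3), as one sees by cutting $[0,x]$ into short pieces. Some growth bound is needed. Indeed, let $C=H=\mathbb R$, $F(x)=3x^2$ for $x\ge0$ and $F(x)=-\frac34x^2$ for $x<0$. With $\mu=\frac12$ and $z_1=\lambda_1=1$ we get $\lambda_nz_n=1$, $w_n=-2z_n$ and $z_{n+1}=4z_n$.
\end{remark}

\begin{remark}\label{rem2}
Under (B1) and (B3), condition (B4) holds in each of the following cases.

(i) $F$ is pseudomonotone on $C$. Then $S=S_D$.

(ii) (A2) and (N) hold. Suppose that $u\in S\setminus S_D$, so $F(u)\ne0$. For $y\in C$ and $t>0$, the point $y_t=y+tF(u)$ satisfies $\langle F(u),y_t-u\rangle>0$. Hence $\langle F(y_t),y_t-u\rangle\ge0$, and letting $t\to0$ gives $u\in S_D$, a contradiction. Thus $S=S_D$ (cf.\ \cite{ye}).

(iii) Every segment $[x,y]\subseteq C$ with $x\ne y$ contains a point $z$ with $\langle F(z),y-x\rangle\ne0$, as for strictly quasimonotone operators \cite{had}. Then $Z\subseteq S_D$.

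(iv) $F=\nabla f$, where $f$ is quasiconvex on $C$. Quasiconvexity gives
\begin{equation}\label{qc}
\langle F(x),x-y\rangle<0\ \Longrightarrow\ f(x)<f(y),\quad\forall x,y\in C.
\end{equation}
Hence (B2) holds, and every minimizer of $f$ on $C$ lies in $S_D$. Integrating along segments shows that all points of $S_D$, and then all points of $Z$, are minimizers. So $Z\subseteq S_D=\operatorname{argmin}_Cf$.

In (iii) and (iv) the set $S\setminus S_D$ may be uncountable.
\end{remark}

\section{Convergence Analysis}\label{sec4}
Throughout this section, $\{z_n\}$, $\{w_n\}$ and $\{\lambda_n\}$ come from Algorithm 3.1. We put
\[
\Delta_n=\|F(z_n)-F(w_n)\|,\qquad\theta_n=(\lambda_n^2-\lambda_{n+1}^2)_+,\qquad\bar\lambda=\lambda_1+\Xi.
\]
Lemmas \ref{l1}--\ref{l3} adapt \cite[Lemmas 4.1--4.3]{wly}. Two ideas come from there: the error of an overlong step is paid for by the next decrease of the stepsize, and the residual is small at the indices of decrease.

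\begin{lemma}\label{l1}
We have $0<\lambda_n\le\bar\lambda$, $\sum\theta_n<\infty$, and
\begin{equation}\label{corr}
\|z_{n+1}-w_n\|^2\le\mu^2\|z_n-w_n\|^2+\theta_n\Delta_n^2.
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $\lambda_n$ follow from \eqref{step}. Next,
\[
\theta_n=\lambda_n^2-\lambda_{n+1}^2+(\lambda_{n+1}^2-\lambda_n^2)_+\le\lambda_n^2-\lambda_{n+1}^2+2\bar\lambda\xi_n,
\]
so $\sum\theta_n<\infty$. Finally, $\|z_{n+1}-w_n\|^2=\lambda_n^2\Delta_n^2\le(\lambda_{n+1}^2+\theta_n)\Delta_n^2$ and $\lambda_{n+1}\Delta_n\le\mu\|z_n-w_n\|$.
\end{proof}

\begin{lemma}\label{l2}
Let (B1) and (B3) hold. Then:
\\\emph{(i)} $\ell(p):=\lim_n\|z_n-p\|^2$ exists for every $p\in S_D$;
\\\emph{(ii)} $\sum\|z_n-w_n\|^2<\infty$ and $\sum\|z_{n+1}-w_n\|^2<\infty$;
\\\emph{(iii)} there are numbers $E_m\to0$ such that, for all $q\in C$ and $m<n$,
\begin{equation}\label{sum}
\|z_n-q\|^2-\|z_m-q\|^2\le E_m-2\sum_{j=m}^{n-1}\lambda_j\langle F(w_j),w_j-q\rangle.
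\end{equation}
\end{lemma}
\begin{proof}
Since $z_n-\lambda_nF(z_n)-w_n\in N_C(w_n)$, we have
\begin{equation}\label{v}
v_n:=\frac{z_n-z_{n+1}}{\lambda_n}\in F(w_n)+N_C(w_n).
\end{equation}
Thus $\langle v_n,w_n-q\rangle\ge\langle F(w_n),w_n-q\rangle$ for $q\in C$. With \eqref{corr}, this gives
\begin{align}
\|z_{n+1}-q\|^2&=\|z_n-q\|^2-\|z_n-w_n\|^2+\|z_{n+1}-w_n\|^2-2\lambda_n\langle v_n,w_n-q\rangle\notag\\
&\le\|z_n-q\|^2-(1-\mu^2)\|z_n-w_n\|^2+\theta_n\Delta_n^2\notag\\
&\quad-2\lambda_n\langle F(w_n),w_n-q\rangle.\label{basic}
\end{align}
Let $p\in S_D$. We have $\|w_n-p\|\le\|z_n-p\|+\bar\lambda\|F(z_n)\|$. By (B3), there is therefore a constant $c$ with $\Delta_n^2\le c(1+\|z_n-p\|^2)$ for all $n$. Taking $q=p$ in \eqref{basic} yields
\[
\|z_{n+1}-p\|^2\le(1+c\theta_n)\|z_n-p\|^2-(1-\mu^2)\|z_n-w_n\|^2+c\theta_n.
\]
Lemma \ref{seq} gives (i) and the first half of (ii). Hence $\{\Delta_n\}$ is bounded, and $E_m:=\sum_{j\ge m}\theta_j\Delta_j^2\to0$. The second half of (ii) follows from \eqref{corr}, and (iii) follows by summing \eqref{basic}.
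\end{proof}

In particular, $\{z_n\}$, $\{w_n\}$ and $\{F(w_n)\}$ are bounded, $z_n-w_n\to0$, and $z_{n+1}-z_n\to0$.

\begin{lemma}\label{l3}
Let (B1) and (B3) hold.
\\\emph{(i)} If $\Delta_n\to0$, then $\liminf_n\|v_n\|=0$.
\\\emph{(ii)} If $\{z_n\}$ is relatively compact, then it has a strong cluster point in $S$. In particular, if $\{z_n\}$ converges strongly, its limit lies in $S$.
\end{lemma}
\begin{proof}
(i) Step 2 gives $\|v_n\|\le\|z_n-w_n\|/\lambda_n+\Delta_n$. If $\lambda_{n+1}<\lambda_n$, then \eqref{step} gives $\|z_n-w_n\|/\lambda_n<\Delta_n/\mu$. This proves (i) when there are infinitely many such $n$. Otherwise $\inf\lambda_n>0$, and then $v_n\to0$.

(ii) The closure of $\{z_n\}\cup\{w_n\}$ is compact, so $F$ is uniformly continuous on it, and $\Delta_n\to0$. By (i), along some subsequence $v_{n_k}\to0$ and $w_{n_k}\to u\in C$. By \eqref{v}, $\langle F(w_{n_k})-v_{n_k},y-w_{n_k}\rangle\ge0$ for all $y\in C$. Passing to the limit gives $u\in S$.
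\end{proof}

Let $W\subseteq C$ be the common set of weak cluster points of $\{z_n\}$ and $\{w_n\}$. Define
\[
W_0=\operatorname*{argmin}_{u\in W}d(u),\qquad R=\inf_{p\in S_D}\sqrt{\ell(p)}.
\]
The function $d$ is convex and continuous, so $W_0\ne\emptyset$ by Lemma \ref{cluster} (i).

\begin{lemma}\label{l4}
Let (B1) and (B3) hold. Then $d(w_n)\to R$. Moreover, if $z_{n_k}\rightharpoonup u$, then
\begin{equation}\label{defect}
\lim_{k\to\infty}\|z_{n_k}-x\|^2=R^2-d(u)^2+\|u-x\|^2,\quad\forall x\in H.
\end{equation}
The set $W\cap S_D$ has at most one point.
\end{lemma}
\begin{proof}
Clearly $\limsup_nd(z_n)\le R$. Taking $q=P_{S_D}(z_m)$ in \eqref{sum} and letting $n\to\infty$ gives $R^2\le d(z_m)^2+E_m$. Thus $d(z_n)\to R$, and so $d(w_n)\to R$.

By weak convergence, $\|z_{n_k}-x\|^2-\|z_{n_k}-u\|^2\to\|u-x\|^2$ for all $x$. Taking $x=p\in S_D$ shows that $D:=\lim_k\|z_{n_k}-u\|^2$ exists and that $\ell(p)=D+\|u-p\|^2$. The infimum over $p$ gives $D=R^2-d(u)^2$, which proves \eqref{defect}.

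If $u,\tilde u\in W\cap S_D$, apply \eqref{defect} with $x=u$ to a subsequence for each of the two points. This gives $R^2=\ell(u)=R^2+\|\tilde u-u\|^2$, so $\tilde u=u$.
\end{proof}

\begin{lemma}\label{key}
Let (B1) and (B3) hold, and suppose that $\{z_n\}$ does not converge strongly. Let $u\in W_0$, $p\in S_D$ and $q\in[p,u]$. Then there are indices $j_i\to\infty$ and points $q_i\in C$ such that
\begin{equation}\label{bad}
w_{j_i}\rightharpoonup u,\qquad q_i\to q,\qquad\langle F(w_{j_i}),w_{j_i}-q_i\rangle<0.
\end{equation}
If (B2) also holds, then $u\in Z$.
\end{lemma}
\begin{proof}
Write $q=p+t(u-p)$ with $t\in[0,1]$. Let $z_{n_k}\rightharpoonup u$, and put $K=\sup_n\|w_n-p\|$. Since $\{z_n\}$ is not Cauchy, there is $\delta_0\in(0,1)$ such that every tail of $\{z_n\}$ has diameter greater than $2\delta_0$.

Fix $\delta\in(0,\delta_0)$, and let
\[
m_k=\max\{m<n_k:\ \|z_m-z_{n_k}\|\ge\delta\}.
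\]
Every tail contains two terms more than $2\delta$ apart, and one of them is at distance at least $\delta$ from $z_{n_k}$. So $m_k$ is defined for large $k$, and $m_k\to\infty$. The maximality of $m_k$ and Lemma \ref{l2} (ii) give, for large $k$,
\begin{equation}\label{window}
\|w_j-z_{n_k}\|\le2\delta\quad(m_k\le j<n_k),
\end{equation}
and also $\|w_{m_k}-z_{n_k}\|\to\delta$. After passing to a subsequence, $z_{m_k}\rightharpoonup u'\in W$ with $\|u'-u\|\le\delta$.

Consider the affine functions
\[
\Phi_k(x)=\|z_{n_k}-x\|^2-\|z_{m_k}-x\|^2.
\]
We have $\Phi_k(p)\to0$ by Lemma \ref{l2} (i), and $\Phi_k(w_{m_k})\to\delta^2$. By \eqref{defect} and because $u\in W_0$,
\[
\Phi_k(u')\to d(u')^2-d(u)^2+\|u-u'\|^2\ge0.
\]
The point
\[
x_k=(1-\delta)\big((1-t)p+tu'\big)+\delta w_{m_k}
\]
is a convex combination of $p$, $u'$ and $w_{m_k}$. Therefore
\[
x_k\in C,\qquad\liminf_{k\to\infty}\Phi_k(x_k)\ge\delta^3,\qquad\|x_k-q\|\le(1+2K)\delta.
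\]
For large $k$ we thus have $\Phi_k(x_k)>E_{m_k}$. By \eqref{sum}, some $j$ with $m_k\le j<n_k$ must then satisfy $\langle F(w_j),w_j-x_k\rangle<0$.

Apply this with $\delta=\delta_0/(i+1)$ for $i=1,2,\dots$. Each time choose $k$ so large that the above holds and $m_k\ge i$. Call the resulting index $j_i$, and put $q_i=x_k$. Then $q_i\to q$, and $w_{j_i}\rightharpoonup u$ by \eqref{window}. This proves \eqref{bad}.

Now assume (B2), and let $0<t<1$. By \eqref{bad} and quasimonotonicity, $\langle F(q_i),q_i-w_{j_i}\rangle\ge0$. Since $F(q_i)\to F(q)$ strongly, we obtain $\langle F(q),q-u\rangle\ge0$, that is, $\langle F(q),u-p\rangle\le0$. On the other hand, $p\in S_D$ gives $t\langle F(q),u-p\rangle=\langle F(q),q-p\rangle\ge0$. Hence $\langle F(q),u-p\rangle=0$, and by continuity this also holds for $t=0$ and $t=1$. As $p\in S_D$ was arbitrary, $u\in Z$.
\end{proof}

We first treat relatively compact iterates, which covers finite dimensional spaces. Besides (B4) we allow the following alternative, in the spirit of the finiteness condition of \cite{liu}.
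\begin{description}
\item[(B4$'$)] $F$ is locally Lipschitz, and $(S\cap Z)\setminus S_D$ is totally disconnected.
\end{description}

\begin{theorem}\label{thm1}
Let (B1)--(B3) hold, together with (B4) or (B4$'$). If $\{z_n\}$ is relatively compact, in particular if $\dim H<\infty$, then $\{z_n\}$ converges strongly to a point of $S$.
\end{theorem}
\begin{proof}
By Lemma \ref{l3} (ii), it suffices to prove strong convergence. Suppose it fails. Every $u\in W$ is a strong cluster point, so $d(u)=R$ by Lemma \ref{l4}. Thus $W=W_0$, and $W\subseteq Z$ by Lemma \ref{key}. A strong cluster point in $S_D$ would be the limit of $\{z_n\}$ by Lemma \ref{l2} (i). Hence $W\subseteq Z\setminus S_D$.

\textbf{Case 1} (B4) holds. Then $W\cap S=\emptyset$, contrary to Lemma \ref{l3} (ii).

\textbf{Case 2} (B4$'$) holds. Then $F$ has a Lipschitz constant $L>0$ on the compact closure of $\{z_n\}\cup\{w_n\}$. So $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and $v_n\to0$. As in Lemma \ref{l3}, this gives $W\subseteq S$. By Lemma \ref{cluster} (iii), $W$ is a connected subset of $(S\cap Z)\setminus S_D$, hence a single point. Then $\{z_n\}$ converges strongly, a contradiction.
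\end{proof}

In infinite dimensions we add one condition, which is required only at flat points.
\begin{description}
\item[(B5)] If $y_k\in C$, $y_k\rightharpoonup u\in Z$ and $\limsup_k\langle F(y_k),y_k-u\rangle\le0$, then $\liminf_kd(y_k)\le d(u)$.
\end{description}

\begin{remark}\label{rem3}
(B5) holds whenever $F$ is of class $(S)_+$ on $C$. This includes all operators in finite dimensions and all sums of a strongly monotone operator and a compact operator.

Both (B4) and (B5) follow from the quasi-sharpness condition used in \cite{chu}: for some $c,r>0$, $\langle F(y),y-p\rangle\ge c\,d(y)^r$ for all $y\in C$ and $p\in S_D$. Indeed, this gives $Z\subseteq S_D$, and then $d(y_k)\to0$ in (B5).
\end{remark}

\begin{theorem}\label{thm2}
Let $H$ be any real Hilbert space, and let (B1)--(B3) and (B5) hold. Then $\{z_n\}$ is relatively compact. If (B4) or (B4$'$) also holds, then $\{z_n\}$ converges strongly to a point of $S$.
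\end{theorem}
\begin{proof}
By Theorem \ref{thm1}, only relative compactness has to be shown. We may assume that $\{z_n\}$ does not converge strongly. Take $u\in W_0$. By Lemma \ref{key}, $u\in Z$, and \eqref{bad} holds with $q=u$. Since $\{F(w_n)\}$ is bounded,
\[
\langle F(w_{j_i}),w_{j_i}-u\rangle<\langle F(w_{j_i}),q_i-u\rangle\to0.
\]
Now (B5) and Lemma \ref{l4} give $R\le d(u)$. Let $z_{n_k}\rightharpoonup u'$ be any weakly convergent subsequence. By \eqref{defect} and the choice of $u$,
\[
\lim_{k\to\infty}\|z_{n_k}-u'\|^2=R^2-d(u')^2\le R^2-d(u)^2\le0.
\]
So every weakly convergent subsequence of the bounded sequence $\{z_n\}$ converges strongly.
\end{proof}

\begin{corollary}\label{cor}
Under (B1)--(B3) and (A5), $\{z_n\}$ converges strongly to a point of $S$.
\end{corollary}
\begin{proof}
Fix $p\in S_D$, and let $u\in Z$. If $u\ne p$, the points $y_k=p+(u-p)/k$ satisfy $\langle F(y_k),y_k-p\rangle=0$, contrary to (A5). Thus $Z\subseteq\{p\}$, which gives (B4). Next let $y_k\in C$, $y_k\rightharpoonup p$ and $\liminf_k\|y_k-p\|>0$. Then (A5) gives $\liminf_k\langle F(y_k),y_k-p\rangle>0$. Hence (B5) holds, and Theorem \ref{thm2} applies.
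\end{proof}

\begin{remark}
By Remarks \ref{rem1}, \ref{rem2} (ii) and \ref{rem3} and by Corollary \ref{cor}, Theorem \ref{thm2} contains both \cite[Theorem 4.1]{wly} and \cite[Theorem 4.2]{wly}. Note also that $S_D\subseteq Z$ for continuous $F$: if $p,u\in S_D$, apply the two dual inequalities at the points between $p$ and $u$. So (A5) forces $S_D$ to be a single point.
\end{remark}

Without (B5), we still obtain weak convergence for two classes of operators. In the first case we view \eqref{tseng} as an inexact proximal step, following Solodov and Svaiter \cite{sol}. We then compare it with an exact proximal sequence, in the manner of the almost-orbit arguments surveyed in \cite{pey}. The decrease of the proximal residuals is classical \cite{bre}. The second case is modelled on Bruck's demipositivity argument \cite{bruck}.

\begin{theorem}\label{thm3}
Let (B1) and (B3) hold. Then $\{z_n\}$ converges weakly to a point of $S$ in each of the following cases.
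\\\emph{(i)} $F$ is uniformly continuous on bounded sets, and $F=\varphi M$ on $C$, where $M:H\to H$ is monotone and continuous and $\varphi:C\to(0,\infty)$ is bounded away from zero on bounded sets. The choice $\varphi=1$ covers monotone $F$.
\\\emph{(ii)} $F=\nabla f$, where $f$ is quasiconvex on $C$.
\end{theorem}
\begin{proof}
\textbf{Case (i)} Let $A$ and $G$ be as in Lemma \ref{max}. Put $h_n=\lambda_n\varphi(w_n)$ and $a_n=v_n/\varphi(w_n)$. By \eqref{v}, $a_n\in A(w_n)$ and $z_{n+1}=z_n-h_na_n$. Since $\Delta_n\to0$, Lemma \ref{l3} (i) gives $\liminf_n\|a_n\|=0$.

Fix $m$, and set $y_m=w_m$ and $b_m=a_m$. For $n\ge m$, define
\[
y_{n+1}=(I+h_nA)^{-1}(y_n),\qquad b_{n+1}=\frac{y_n-y_{n+1}}{h_n}\in A(y_{n+1}).
\]
Monotonicity gives $\langle b_n-b_{n+1},b_{n+1}\rangle\ge0$, so $\|b_n\|\le\|a_m\|$ for all $n\ge m$. It also gives $\langle g,w_n-y_{n+1}\rangle\ge0$ for $g=h_n(a_n-b_{n+1})$. As $z_n-y_n=z_{n+1}-y_{n+1}+g$, we obtain
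\begin{align*}
\|z_n-y_n\|^2&\ge\|z_{n+1}-y_{n+1}\|^2+2\langle g,z_{n+1}-w_n\rangle+\|g\|^2\\
&\ge\|z_{n+1}-y_{n+1}\|^2-\|z_{n+1}-w_n\|^2.
\end{align*}
Consequently, for all $n\ge m$,
\[
\|G(z_n)\|\le\|G(y_n)\|+\|z_n-y_n\|\le\|a_m\|+\Big(\|z_m-w_m\|^2+\sum_{j\ge m}\|z_{j+1}-w_j\|^2\Big)^{1/2}.
\]
By Lemma \ref{l2} (ii), the right side can be made arbitrarily small by the choice of $m$. Thus $G(z_n)\to0$, and $W\subseteq A^{-1}(0)$. Since $M$ is monotone and $\varphi>0$, we have $A^{-1}(0)\subseteq S_D\subseteq S$. Lemmas \ref{l2} (i) and \ref{cluster} (ii) finish this case.

\textbf{Case (ii)} By Lemma \ref{l3} (ii), we may assume that $\{z_n\}$ does not converge strongly. Lemma \ref{key} and Remark \ref{rem2} (iv) then give a point $u\in W\cap S_D$. Suppose that there is $u'\in W\setminus\{u\}$. Put
\[
\alpha=\tfrac13\|u'-u\|^2,\qquad g_n=\langle w_n-u,u'-u\rangle,\qquad q_N=u+\tfrac1N(u'-u).
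\]
We claim that, for some $N$,
\begin{equation}\label{claim}
\langle F(w_j),w_j-q_N\rangle\ge0\quad\text{whenever }j\ge N\text{ and }g_j>\alpha.
\end{equation}
Otherwise \eqref{qc} gives indices $j_N\ge N$ with $g_{j_N}>\alpha$ and $f(w_{j_N})<f(q_N)\to f(u)$. The sublevel sets of $f$ in $C$ are closed and convex. So a weak cluster point of $\{w_{j_N}\}$ lies in $S_D$, and it differs from $u$. This contradicts Lemma \ref{l4}.

Both $0$ and $3\alpha$ are cluster values of $\{g_n\}$. Hence there are pairs $m<n$, with $m$ arbitrarily large, such that $g_m\ge2\alpha$, $g_n\le\alpha$, and $g_j>\alpha$ for $m\le j<n$. By \eqref{sum} and \eqref{claim}, as $m\to\infty$,
\begin{align*}
E_m&\ge\|z_n-q_N\|^2-\|z_m-q_N\|^2\\
&=\|z_n-u\|^2-\|z_m-u\|^2+\tfrac2N\langle z_m-z_n,u'-u\rangle\ge\tfrac{2\alpha}N-o(1).
\end{align*}
This contradicts $E_m\to0$. Thus $W=\{u\}$.
\end{proof}

\section{Examples}\label{sec5}
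The first example lies within the scope of Theorem \ref{thm2} but violates each of (A3), (A4), (A5) and (N). The other two show that (B4) and (B5) cannot be deleted. In all three, $\mu$, $\lambda_1$ and $\{\xi_n\}$ are arbitrary parameters as in Step 0.

\begin{example}\label{ex1}
Let $C=H=\mathbb R^2\times l_2$, and let $J$ be the rotation of $\mathbb R^2$ by a right angle. Define
\[
F(x,y)=\varphi(y)\,(Jx,y),\qquad\varphi(y)=1-\min\{1,(y_1-1)_+\}\cos^2(\|y\|^2).
\]
Since $0\le\varphi\le1$, (B2) and (B3) hold. On the set $\{y_1\le1\}$ we have $F(x,y)=(Jx,y)$. Testing at points near the origin gives $S_D=\{0\}$ and $Z=\mathbb R^2\times\{0\}$. The origin is the only zero of $F$ in $Z$, so (B4) holds. If $(x^k,y^k)\rightharpoonup u\in Z$, then
\[
\langle F(x^k,y^k),(x^k,y^k)-u\rangle=\|y^k\|^2+o(1),
\]
so (B5) holds. Hence Algorithm 3.1 converges strongly from every starting point.

Here (A5) fails because $Z\ne S_D$. Let $\{e_k\}$ be the standard basis of $l_2$. Then (A3) fails because $\|F(0,te_1)\|=t\sin^2(t^2)$ for $t\ge2$. The points $(0,2e_1+\sqrt{2\pi-4}\,e_k)$, $k\ge2$, are zeros of $F$, and their weak limit $(0,2e_1)$ is not. So (N) and (A4) fail.
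\end{example}

\begin{example}\label{ex2}
\emph{Without (B4), the iterates can diverge for a Lipschitz operator in the plane.}

Let $C=H=\mathbb C$, viewed as $\mathbb R^2$, and let $\mathbb D$ be the closed unit disc. Put
\[
F(z)=\mathrm i\,(z-P_{\mathbb D}(z))=\mathrm i\,\varphi(z)z,\qquad\varphi(z)=(1-1/|z|)_+,\quad\varphi(0)=0.
\]
This operator is quasimonotone and $1$-Lipschitz, with $S=\mathbb D$ and $S_D=\{0\}$. Thus (A1)--(A4) and (B5) hold, and $\lambda_n\ge\underline\lambda:=\min\{\lambda_1,\mu\}$.

Put $\Lambda=\max\{1,\bar\lambda\}$, $s_n=|z_n|-1$, $a_n=\lambda_n\varphi(z_n)$ and $b_n=\lambda_n\varphi(w_n)$. Then
\[
w_n=(1-\mathrm ia_n)z_n,\qquad z_{n+1}=(1-a_nb_n-\mathrm ib_n)z_n.
\]
Suppose that $0<s_n\le1/(4\Lambda^2)$. Then $a_n\le\Lambda s_n/|z_n|\le1/(4\Lambda)$, and $0\le b_n-a_n\le\Lambda a_n^2/2\le a_n/8$. Therefore
\[
|z_{n+1}|^2/|z_n|^2=1-a_n^2+(b_n-a_n)^2+a_n^2b_n^2\in[1-a_n^2,1],
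\]
which gives $s_n\ge s_{n+1}\ge s_n(1-\Lambda^2s_n)>0$.

If $0<s_1\le1/(4\Lambda^2)$, these inequalities hold for all $n$. They imply $\sum s_n=\infty$, since otherwise $s_n\ge s_1\prod_j(1-\Lambda^2s_j)>0$ for all $n$. Step $n$ turns $z_n$ clockwise through an angle in $[b_n/2,\pi/2)$, and $b_n\ge\underline\lambda s_n/2$. So $\{z_n\}$ winds around $\mathbb D$ infinitely often and does not converge.
\end{example}

\begin{example}\label{ex3}
\emph{There is a pseudomonotone operator, sequentially weakly continuous on $C$ and satisfying (A1)--(A4) with $S=S_D=\{0\}$, for which $\{z_n\}$ does not converge weakly.} Hence (B5) cannot be deleted from Theorem \ref{thm2}, even if only weak convergence is wanted. The lower bound on $\varphi$ cannot be deleted from Theorem \ref{thm3} (i) either. The idea is to make the stepsizes so small that the iterates follow a unitary group that has no weak limit.

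\textbf{The setting.} Give $\Omega=\{-1,1\}^{\mathbb N}$ the uniform product measure. Let $H=L^2(\Omega;\mathbb C)$ with $\langle x,y\rangle=\operatorname{Re}\int x\bar y$, and let $z_1=\mathbf 1$ be the constant function. The function
\[
\sigma(\omega)=1+\sum_{j\ge1}4^{-j}\omega_j\in[\tfrac23,\tfrac43]
\]
is injective. Define the skew operator $Bx=\mathrm i\sigma x$ and the isometries $U_tx=e^{-\mathrm it\sigma}x$. Then
\begin{equation}\label{group}
U_{2\pi4^l}x\rightharpoonup0\ \ (l\to\infty)\ \text{ for all }x\in H,\qquad\langle U_{4\pi4^l}\mathbf1,\mathbf1\rangle\le-\tfrac23\ \text{ for all }l\in\mathbb N.
\end{equation}
Indeed, $e^{-2\pi\mathrm i4^l\sigma}$ is the product of $-\mathrm i\omega_{l+1}$ and a unimodular function of the later coordinates. So it integrates to zero against every function of $\omega_1,\dots,\omega_l$, and functions of finitely many coordinates are dense in $L^1$. The inner product in \eqref{group} equals $-\prod_{j\ge1}\cos(\pi4^{-j})\le-(1-\pi^2/30)$.

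For a real orthonormal basis $\{e_j\}$ of $H$, put $|x|_*=(\sum_j2^{-j}\langle x,e_j\rangle^2)^{1/2}\le\|x\|$. This norm induces the weak topology on bounded sets. Let $C=\{x:\|x\|\le2\}$. Call $\varphi:H\to[0,1]$ \emph{admissible} if it is uniformly continuous for $|\cdot|_*$ and $0<\varphi(x)\le|x|_*$ for $x\ne0$. For admissible $\varphi$, set
\[
F_\varphi(x)=\varphi(x)\,\frac{Bx}{\max\{1,\|Bx\|/3\}}.
\]
This operator is bounded and uniformly continuous. At each point it is a positive multiple of $Bx$, so it is pseudomonotone and $S=S_D=\{0\}$. It satisfies (A4) because $\|F_\varphi(x)\|=\varphi(x)\min\{3,\|Bx\|\}$. On $C$ it equals $\varphi B$, which is sequentially weakly continuous. As long as $z_n\in C$ and the projection is inactive, the algorithm reads
\begin{equation}\label{run}
w_n=z_n-a_nBz_n,\qquad z_{n+1}=z_n-b_nBw_n,
\end{equation}
with $a_n=\lambda_n\varphi(z_n)$ and $b_n=\lambda_n\varphi(w_n)$.

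\textbf{The induction.} Let $\delta_k=2^{-k}/8$. We construct admissible functions $\varphi_k$, indices $n_k$ and times $\tau_k$ such that the run for $F_{\varphi_k}$ satisfies \eqref{run} with $a_n,b_n>0$ for $n<n_k$, and
\begin{equation}\label{ind}
\|z_{n_k}-U_{\tau_k}\mathbf1\|\le\sum_{j<k}\delta_j.
\end{equation}
Start with $\varphi_1=\min\{1,|\cdot|_*\}$, $n_1=1$ and $\tau_1=0$. At stage $k$, put $x=z_{n_k}$. By \eqref{group}, we can choose $0<T'<T$ with
\[
\langle U_{\tau_k+T'}\mathbf1,\mathbf1\rangle\le-\tfrac23,\qquad|U_Tx|_*\le\delta_k.
\]
Put $h=\delta_k/(6T+6)$, and choose $m>n_k$ with $\sum_{j\ge m}\xi_j\le h/2$.

\emph{Reducing the stepsize.} For $n_k\le n<m$, perform the algorithm with $\varepsilon^2Bz_n$ in place of $F(z_n)$ and $\varepsilon Bw_n$ in place of $F(w_n)$. Let $Y=\{z_n,w_n:n_k\le n<m\}$. As $\varepsilon\downarrow0$, the points of $Y\cup\{z_m\}$ tend to $x$, which is a nonzero interior point of $C$. Also
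\[
\lambda_m\le\frac{\mu\bar\lambda\varepsilon\|Bz_{m-1}\|}{\|\varepsilon Bz_{m-1}-Bw_{m-1}\|}\to0.
\]
Fix $\varepsilon\in(0,1)$ so small that these points lie within distance $\delta_k/2$ of $x$, that $\varphi_k>\varepsilon$ on $Y$, and that $\lambda_m\le h/2$.

By \eqref{run}, the functions $z_1,w_1,\dots,z_{m-1},w_{m-1}$ are polynomials in $\sigma$ of exact degrees $0,1,2,\dots$. Hence they are distinct elements of $H$. For $y\in Y$, let $\varepsilon_y\in\{\varepsilon^2,\varepsilon\}$ be the factor used at $y$, and define
\[
\varphi_{k+1}=\min\Big\{\varphi_k,\ \min_{y\in Y}\big(\varepsilon_y+L|\cdot-y|_*\big)\Big\}.
\]
This function is admissible. For large $L\ge2/\delta_k$, it equals $\varepsilon_y$ at each $y\in Y$, and it agrees with $\varphi_k$ at $z_n$ and $w_n$ for $n<n_k$. So the run for $F_{\varphi_{k+1}}$ reproduces everything constructed up to $z_m$ and $\lambda_m$. Moreover, $\varphi_{k+1}$ differs from $\varphi_k$ only where $|\cdot-x|_*\le\delta_k$. With $\rho_k=|z_{n_k}|_*+\delta_k$, and since $\varphi_k\le|\cdot|_*$, we get
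\begin{equation}\label{change}
0\le\varphi_k-\varphi_{k+1}\le\rho_k,\qquad\varphi_{k+1}(y)=\varphi_k(y)\ \text{ if }|y|_*>\rho_k.
\end{equation}

\emph{Following the group.} Continue the run for $F_{\varphi_{k+1}}$. For $n\ge m$ we have $\lambda_n\le h\le\frac14$. Put $t_n=\sum_{j=m}^{n-1}b_j$. We claim that
\begin{equation}\label{track}
\|z_n-U_{t_n}x\|\le\delta_k/2+3ht_n
\end{equation}
up to and including the first $n$ with $t_n\ge T$. This is true for $n=m$. Suppose it holds at $n$ and $t_n<T$. Then $\frac78\le\|z_n\|\le\frac98$ by \eqref{ind}, and $\frac78\le\|z_n-a_nBz_n\|\le\frac32$. Hence \eqref{run} holds with $a_n,b_n\in(0,h]$. Since
\[
|1-\mathrm ib_n\sigma-a_nb_n\sigma^2-e^{-\mathrm ib_n\sigma}|\le(a_nb_n+b_n^2/2)\sigma^2\le\tfrac83hb_n,
\]
we have $\|z_{n+1}-U_{b_n}z_n\|\le3hb_n$. This gives \eqref{track} at $n+1$.

The value $T$ is reached. Otherwise $\sum\|z_{n+1}-z_n\|<\infty$, and $\{z_n\}$ would have a nonzero strong limit, contrary to Lemma \ref{l3} (ii).

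Let $n_k'$ and $n_{k+1}$ be the first indices with $t_n\ge T'$ and $t_n\ge T$, respectively. Put $\tau_{k+1}=\tau_k+T$. Each threshold is exceeded by at most $h$, and $\|U_tx-U_sx\|\le\frac32|t-s|$. So \eqref{track} gives
\[
\max\big\{\|z_{n_k'}-U_{T'}x\|,\ \|z_{n_{k+1}}-U_Tx\|\big\}\le\delta_k/2+3h(T+1)=\delta_k.
\]
This proves \eqref{ind} for $k+1$. It also gives
\begin{equation}\label{osc}
|z_{n_{k+1}}|_*\le2\delta_k,\qquad\langle z_{n_k'},\mathbf1\rangle\le-\tfrac23+\tfrac18<-\tfrac12.
\end{equation}

\textbf{The limit.} By \eqref{osc}, $\sum\rho_k<\infty$. By \eqref{change}, $\varphi_k$ converges uniformly to a function $\varphi$, and $\varphi_k(y)$ is eventually constant for each $y\ne0$. Thus $\varphi$ is admissible. Later stages never change a value at a point that has already been used. So the run for $F_\varphi$ is the sequence constructed above. By \eqref{osc}, $z_{n_k}\rightharpoonup0$, while every weak cluster point of $\{z_{n_k'}\}$ is nonzero. Hence $\{z_n\}$ has no weak limit.
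\end{example}

\section{Conclusion}\label{sec6}
We have proved that the self-adaptive Tseng method converges strongly for continuous quasimonotone operators of linear growth with a dual solution, under two qualitative conditions imposed only at flat points. This contains both convergence theorems of \cite{wly} and removes their uniform continuity and weak lower semicontinuity hypotheses. We have also proved weak convergence of the whole sequence for monotone operators that are uniformly continuous on bounded sets and for gradients of quasiconvex functions. The examples show that neither qualitative condition can be dropped, although we do not claim that they are necessary for each individual operator. We leave open whether Theorem \ref{thm3} (i) holds without uniform continuity on bounded sets.

\end{document}
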